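Claude

*Autonomous unpublished manuscript*

Article

# A Short Convergence Proof for a Forward-Backward Algorithm with Line Search in Hilbert Spaces

**Abstract:** Suantai, Kankam and Cholamjiak proposed a forward-backward algorithm, with a line search and a correction step, for minimizing a sum $f+g$ of proper, lower semicontinuous, convex functions on a Hilbert space. Suppose that a minimizer exists, that $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$, and that the iterates are defined. We give a short proof of their theorem that the iterates converge weakly to a minimizer when the stepsizes are bounded away from zero. The proof rests on one inequality, obtained by expanding a square and keeping the objective gap. It uses no maximal monotonicity argument, no continuity of the gradient, and no convergence lemma. A separate argument, starting from the same inequality, removes the bound on the stepsizes when $\operatorname{dom}g$ is closed, as the original theorem assumes.

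**Keywords:** convex minimization; forward-backward method; projection and contraction method; line search; weak convergence

## 1. Introduction

We work in a real Hilbert space $H$ with two proper, lower semicontinuous, convex functions $f,g:H\to\mathbb R\cup\{+\infty\}$, and consider the problem

$$\min_{x\in H}F(x),\qquad F:=f+g. \tag{1}$$

Its solution set $S_*$ is always assumed to be nonempty. When $f$ is smooth, the standard method for (1) is the forward-backward iteration

$$x^{k+1}=\operatorname{prox}_{\alpha_kg}\big(x^k-\alpha_k\nabla f(x^k)\big). \tag{2}$$

Combettes and Wajs [1] proved its weak convergence for a Lipschitz gradient, with stepsizes tied to the Lipschitz constant.

In 2016, Bello Cruz and Nghia [2] dispensed with that constant by using a line search of Tseng [3].

**Algorithm 1** ([2]). Choose $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Iterate (2), taking for $\alpha_k$ the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

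$$\alpha_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|\le\delta\|x^{k+1}-x^k\|.$$

In 2020, Suantai, Kankam and Cholamjiak [4] added a correction step of the projection and contraction type studied by Solodov and Tseng [5] and He [6]. Their method is Algorithm 2 below. Their conditions can be listed as follows:

- **(C1)** $f$ is finite and Fréchet differentiable on an open set containing $\operatorname{dom}g$.
- **(C2)** $\operatorname{dom}g$ is closed.
- **(C3)** $\nabla f$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

Their main result [4, Theorem 1] states that, under (C1)–(C3), the iterates converge weakly to a point of $S_*$ if the stepsizes have a positive lower bound.

The shortest earlier arguments that we know for methods of this kind follow the hybrid projection-proximal method of Solodov and Svaiter [7]; see Giselsson [8, Proposition 6 and Theorem 2] and Bùi and Combettes [9, Proposition 4.1 and Theorem 4.2]. Like the proof in [4], they have three stages. First, the distance to each solution is shown to decrease. Second, a residual is shown to vanish, and maximal monotonicity identifies the weak cluster points as solutions. Third, a convergence principle going back to Opial [10] is applied.

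In this paper, we prove the theorem of [4], assuming only (C1) of the three conditions, by an argument that dispenses with the second stage. The first stage already produces the objective gap, and keeping that term shows at once that the cluster points are minimizers. We also show that, under (C1) and (C2), the lower bound on the stepsizes is unnecessary.

The ingredients of the short proof are classical. Estimates containing the objective gap are standard for the proximal point method [11], and the hybrid method has been studied for minimization problems in [12]. The closest model for our inequality is [2, Proposition 4.1], which concerns Algorithm 1; the convergence proof there still passes through the closedness of the graph of $\partial F$ and through (C3). The last step of our proof is Opial's argument, written out in full.

Section 2 lists the textbook facts that we use. Section 3 contains the two theorems, Section 4 gives examples, and Section 5 concludes.

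## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. For a proper convex function $h$, the relation $v\in\partial h(y)$ means that $\langle v,y-z\rangle\ge h(y)-h(z)$ for all $z\in H$. For $\alpha>0$, the map $\operatorname{prox}_{\alpha g}=(Id+\alpha\partial g)^{-1}$ sends $H$ into $\operatorname{dom}g$, and by definition

$$y=\operatorname{prox}_{\alpha g}(w)\iff w-y\in\alpha\,\partial g(y). \tag{3}$$

Under (C1), $\operatorname{dom}F=\operatorname{dom}g$, and $\nabla f(y)\in\partial f(y)$ on this set. Adding subgradient inequalities gives $\nabla f(y)+\partial g(y)\subseteq\partial F(y)$.

The proof of Theorem 1 uses two facts about weak convergence; see [13].

- **(P1)** A bounded sequence in $H$ has a weak cluster point. If it has only one, it converges weakly to that point.
- **(P2)** If $h$ is convex and lower semicontinuous and $y^k\rightharpoonup p$, then $h(p)\le\liminf_k h(y^k)$.

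Theorem 2 uses one more fact; see [14, Chapter 2].

- **(P3)** If a convex function is Fréchet differentiable on an open ball, then its gradient is norm continuous on that ball.

## 3. Main Results

We first recall the method.

**Algorithm 2** ([4, Algorithm 4]).

**Step 0.** Choose $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Put $k=0$.

**Step 1.** Take for $\alpha_k$ the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which the point $y^k=\operatorname{prox}_{\alpha_kg}(x^k-\alpha_k\nabla f(x^k))$ satisfies

$$\alpha_k\|\nabla f(x^k)-\nabla f(y^k)\|\le\delta\|x^k-y^k\|. \tag{4}$$

Stop if $y^k=x^k$.

**Step 2.** Put

$$d_k=x^k-y^k-\alpha_k\big(\nabla f(x^k)-\nabla f(y^k)\big),\qquad \eta_k=(1-\delta)\frac{\|x^k-y^k\|^2}{\|d_k\|^2},\qquad x^{k+1}=x^k-\gamma\eta_kd_k.$$

Increase $k$ by one and return to Step 1.

As in [4], the theorems concern infinite sequences generated by the algorithm. This presupposes that each $\nabla f(x^k)$ exists, that each line search ends, and that $x^k\ne y^k$. If the algorithm stops, then $d_k=0$, and (5) below shows that $y^k\in S_*$.

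**Theorem 1.** *Assume (C1) and $S_*\neq\emptyset$, and let $(x^k)$ and $(\alpha_k)$ be generated by Algorithm 2. If $\inf_k\alpha_k>0$, then $(x^k)$ converges weakly to a point of $S_*$.*

**Proof.** Put $r_k=\|x^k-y^k\|$ and let $z\in\operatorname{dom}F$. By (3), $x^k-y^k-\alpha_k\nabla f(x^k)\in\alpha_k\partial g(y^k)$. Adding $\alpha_k\nabla f(y^k)$ gives $d_k\in\alpha_k\partial F(y^k)$, so

$$\langle d_k,y^k-z\rangle\ge\alpha_k\big(F(y^k)-F(z)\big). \tag{5}$$

The test (4) says that $d_k$ lies within $\delta r_k$ of $x^k-y^k$. Hence $\langle d_k,x^k-y^k\rangle\ge(1-\delta)r_k^2$ and $0<\|d_k\|\le\frac32r_k$, which gives $\eta_k\ge\frac29$. Expanding $\|x^k-z-\gamma\eta_kd_k\|^2$, we obtain

$$\begin{aligned}
\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}{\gamma\eta_k}
&=2\langle d_k,y^k-z\rangle+2\langle d_k,x^k-y^k\rangle-\gamma(1-\delta)r_k^2\\
&\ge2\alpha_k\big(F(y^k)-F(z)\big)+(2-\gamma)(1-\delta)r_k^2.
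\end{aligned} \tag{6}$$

For $z\in S_*$, both terms in the last line are nonnegative. Thus $\|x^k-z\|$ decreases to a limit, and the left side tends to $0$. Consequently $r_k\to0$ and, since $\inf_k\alpha_k>0$, also $F(y^k)\to\min F$.

The bounded sequence $(x^k)$ therefore has the same weak cluster points as $(y^k)$, and by (P2) they lie in $S_*$. If $p$ and $q$ are two of them, then

$$2\langle x^k,q-p\rangle=\|x^k-p\|^2-\|x^k-q\|^2+\|q\|^2-\|p\|^2$$

converges, so $\langle p,q-p\rangle=\langle q,q-p\rangle$, that is, $p=q$. By (P1), $x^k\rightharpoonup p$. $\square$

**Remark 1.** Theorem 1 contains [4, Theorem 1]. The proof in [4] uses only the consequence $\langle d_k,y^k-z\rangle\ge0$ of (5), for $z\in S_*$, and must then recover the information it has discarded. It proves $\|x^{k+1}-x^k\|\to0$, converts this into $r_k\to0$, invokes (C3) to get $\nabla f(x^k)-\nabla f(y^k)\to0$, and passes to the limit against an arbitrary point of the graph of $\nabla f+\partial g$, whose maximal monotonicity is needed. The arguments of [8,9], which cover general monotone inclusions, correspond here to proving $d_k/\alpha_k\to0$ and invoking the maximal monotonicity of $\partial F$ and the weak-strong closedness of its graph. None of these steps is needed above, because both required limits are read off from (6).

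The proof of the original theorem is now complete. We next use (6) at points $z$ that are not minimizers, in order to remove the stepsize hypothesis. Three devices in this argument come from earlier work: comparison with points of a sublevel set [2,15], returning to the last index at which a test holds (compare [16]), and examining the last rejected stepsize [2,3].

**Theorem 2.** *Assume (C1), (C2) and $S_*\neq\emptyset$. Then every sequence $(x^k)$ generated by Algorithm 2 converges weakly to a point of $S_*$.*

**Proof.** Adding a constant to $g$, we may assume $\min F=0$. Fix $x_*\in S_*$. Inequality (6) and the bound $\eta_k\ge\frac29$ were obtained without any stepsize hypothesis. They show that $\|x^k-z\|$ converges for each $z\in S_*$, that $r_k\to0$, that $\alpha_kF(y^k)\to0$, and that

$$F(z)\le F(y^k)\ \Longrightarrow\ \|x^{k+1}-z\|\le\|x^k-z\|. \tag{7}$$

By the last paragraph of the previous proof, it suffices to show that each weak cluster point $p$ of $(x^k)$ satisfies $F(p)=0$.

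*Case 1: $\liminf_kF(y^k)=0$.* Fix $\varepsilon>0$. For large $n$, let $i_n$ be the largest index $i\le n$ with $F(y^i)\le\varepsilon$; then $i_n\to\infty$. Since $F(y^{i_n})\le F(y^k)$ for $i_n\le k\le n$, (7) gives

$$\|x^n-y^{i_n}\|\le\|x^{i_n}-y^{i_n}\|=r_{i_n}\to0.$$

So $p$ is a weak cluster point of $(y^{i_n})$, and (P2) gives $F(p)\le\varepsilon$. Hence $F(p)=0$.

*Case 2: $\liminf_kF(y^k)>0$.* We first show that $(x^k)$ converges in norm. Put $M=\sup_k\|y^k-x_*\|<\infty$ and fix $t\in(0,1)$. Take $j$ so large that $m:=\inf_{k\ge j}F(y^k)>0$ and $r_k\le t$ for all $k\ge j$. Choose $i\ge j$ with $(1-t)F(y^i)\le m$, and put $z=(1-t)y^i+tx_*$. By convexity $F(z)\le m$, so (7) gives

$$\|x^n-z\|\le\|x^i-z\|\le t(1+M)\qquad(n\ge i).$$

As $t$ is arbitrary, $(x^k)$ is a Cauchy sequence. Thus $x^k\to p$ and $y^k\to p$, and $p\in\operatorname{dom}g$ by (C2).

Since $\alpha_kF(y^k)\to0$, we have $\alpha_k\to0$. For large $k$, the line search therefore rejected $\beta_k=\alpha_k/\theta$, with trial point $u^k=\operatorname{prox}_{\beta_kg}(x^k-\beta_k\nabla f(x^k))$. Applying (3) to $u^k$ and $y^k$ and adding the two subgradient inequalities for $g$, we get

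$$0\le\big\langle\theta(x^k-u^k)-(x^k-y^k),\,u^k-y^k\big\rangle\le(1-\theta)r_k\|u^k-y^k\|-\theta\|u^k-y^k\|^2.$$

Hence $u^k\to p$. By (C1) and (P3), $e_k:=\nabla f(x^k)-\nabla f(u^k)\to0$. The rejection of $\beta_k$ means that $\|x^k-u^k\|/\beta_k<\|e_k\|/\delta$, so

$$v^k:=\frac{x^k-u^k}{\beta_k}-e_k\to0.$$

As in the derivation of (5), $v^k\in\partial F(u^k)$. Therefore $F(u^k)\le\langle v^k,u^k-x_*\rangle\to0$, and lower semicontinuity gives $F(p)=0$. $\square$

## 4. Examples

Numerical experiments with Algorithm 2 are reported in [4]. Here we give three examples that illustrate the hypotheses.

**Example 1 (signal recovery).** On $\mathbb R^N$, let $f(x)=\frac12\|Ax-b\|_2^2$ and $g(x)=\lambda\|x\|_1$, with $A\ne0$ and $\lambda>0$. A minimizer $x_*$ exists by coercivity. Every trial stepsize not exceeding $\delta/\|A\|^2$ passes (4), so $\alpha_k\ge\alpha:=\min\{\sigma,\theta\delta/\|A\|^2\}$ and Theorem 1 applies. Summing (6) over the first $n$ steps also gives

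$$\min_{0\le k<n}F(y^k)-\min F\le\frac{9\|x^0-x_*\|^2}{4\gamma\alpha n}.$$

**Example 2 (the iterates can leave the domain).** On $\mathbb R$, let $f(x)=x$, let $g$ be the indicator function of $[0,\infty)$, and take $x^0=\sigma=1$. Then $y^0=0$, $d_0=1$ and $x^1=1-\gamma(1-\delta)$. This is negative for the values $\gamma=1.9$ and $\delta=0.1$ used in [4]. Thus (C3), which concerns only points of $\operatorname{dom}g$, cannot always be applied to the pair $x^k,y^k$ as it is in [4]. That step can be repaired using (4), and it does not occur in the proof of Theorem 1.

**Example 3 (the stepsizes can tend to zero).** On $\mathbb R$, let $f(x)=\frac23|x|^{3/2}$ and $g=0$, so that (C1)–(C3) hold. Take $x^0>0$ and $\delta\le\frac14$. If $x^k>0$, then (4) is equivalent to

$$\alpha_k\le(2\delta-\delta^2)\sqrt{x^k}.$$

Hence the line search ends and $0<r_k\le2\delta x^k$. Since $|d_k|\ge(1-\delta)r_k$, we have $|x^{k+1}-x^k|\le\gamma r_k<x^k$, so $x^{k+1}>0$ and the algorithm never stops. Theorem 2 gives $x^k\to0$, and then $\alpha_k\to0$. This run is covered by Theorem 2 but not by [4, Theorem 1]. An example with vanishing stepsizes for Algorithm 1 is given in [2].

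## 5. Conclusions

The weak convergence theorem of Suantai, Kankam and Cholamjiak follows from the single inequality (6) and two basic facts about weak convergence. For a solvable problem and well-defined iterates, the proof needs only (C1) and the lower bound on the stepsizes. When $\operatorname{dom}g$ is closed, a further argument from the same inequality removes that bound. Neither result uses uniform continuity or boundedness of the gradient on bounded sets.
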